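# The Capacity Region of Unbalanced CSS Codes in Low-Noise Pauli Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CSS code of length $n$ has $r_Xn$ checks of $X$ type and $r_Zn$ checks of $Z$ type. We find all pairs $(r_X,r_Z)$ for which CSS codes of positive rate, degenerate or not, can have fidelity tending to one in the depolarizing channel with error probability $p\le 1/9$. The same is done for every Pauli channel whose three error probabilities are positive and sufficiently small. Outside the region obtained, the fidelity of every CSS code is exponentially small.

In these channels a moderate imbalance costs no rate, while a larger one causes a loss that we compute exactly. Beyond that point degeneracy increases the rate, but in essentially one way: an asymptotically optimal code has a linear number of qubits that are idle up to $o(n)$ checks. The main tool is a sharp inequality, valid at low noise, between the equivocations of a binary linear code in a symmetric channel and in an erasure channel.

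## I. Introduction

A CSS code is built from an $[n,k_1]$ code contained in an $[n,k_2]$ code. Its rate $R=(k_2-k_1)/n$ does not determine how the redundancy is divided between the two types of checks, which is described by
$$r_X=k_1/n,\qquad r_Z=1-k_2/n,\qquad R=1-r_X-r_Z .$$
Ashikhmin [1] derived lower bounds on the fidelity and the capacity of CSS codes in the depolarizing channel from their average quantum enumerators. These bounds are much better for balanced codes, $r_X=r_Z$, than for codes with $r_X=r_Z/2$. A comparison of lower bounds does not tell us whether the loss belongs to the codes, to the random ensemble, or to the method.

The total rate is now well understood at low noise. CSS codes attain the hashing rate $R_0=1-H(X,Z)$, where $X$ and $Z$ are the bit and phase components of a one-qubit error [3]. Lyu and He [5] proved that no stabilizer code exceeds $R_0$ in the depolarizing channel with $p\le0.146$, and [6] proves the same for all quantum codes at sufficiently low noise. These converses restrict only the sum $r_X+r_Z$.

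Here we treat $r_X$ and $r_Z$ separately. The results hold in the depolarizing channel with $0<p\le1/9$, and in all Pauli channels with positive and sufficiently small error probabilities.

First, we prove that a pair $(r_X,r_Z)$ with $R>0$ is achievable if and only if
$$
R\le R_0\,\min\left\{1,\ \frac{r_X}{H(Z|X)},\ \frac{r_Z}{H(X|Z)}\right\}. \tag{1}
$$
This gives the exact limit to which the capacity bounds of [1] can be raised, for every degree of imbalance. The converse is a finite length upper bound on the fidelity.

Second, we describe the optimal codes. If $r_X<H(Z|X)$, the syndrome cannot identify the error, so degeneracy is necessary. The rate (1) is then attained by padding a shorter code with qubits in the state $|0\rangle$. We show that every optimal sequence of codes has such a set of idle qubits, up to $o(n)$ checks.

Third, we prove the inequality for classical codes on which both results rest. Samorodnitsky's inequality [8], [9] bounds the equivocation of a linear code by its equivocation in an erasure channel, and comparisons of this kind are the basis of [5]. For our problem it loses a factor that is unbounded as $p\to0$. We remove this factor.

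Some restriction on the noise is needed, since degenerate CSS codes beat $R_0$ near $p=0.19$ [7]. We do not determine the largest $p$ for which (1) holds.

Section II contains definitions and known tools. The inequality for linear codes is proved in Section III, and the fidelity bound in Section IV. Section V gives the capacity region, and Section VI the structure of optimal codes. All lemmas are proved in the Appendix.

## II. Preliminaries

Logarithms are binary, $h$ is the binary entropy, $h^{-1}$ takes values in $[0,1/2]$, and $x*y=x(1-y)+y(1-x)$. We will use Mrs. Gerber's lemma [11]: for each $\delta\in[0,1/2]$ the function $x\mapsto h(h^{-1}(x)*\delta)$ is convex on $[0,1]$.

### A. Pauli Channels and CSS Codes

A Pauli error is a pair $(\mathbf x,\mathbf z)\in\mathbb F_2^n\times\mathbb F_2^n$ whose coordinates $(x_i,z_i)$ are independent copies of a pair $(X,Z)$. All four values of $(X,Z)$ are assumed to have positive probability. In the depolarizing channel each nonzero value has probability $p/3$.

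A CSS code $Q$ is given by mutually orthogonal binary linear codes $S_X$ and $S_Z$, which label its stabilizers of $X$ type and of $Z$ type. In the notation of [1], $S_X=C_1$ and $S_Z=C_2^\perp$. We put
$$m_X=\dim S_X,\qquad m_Z=\dim S_Z,\qquad k=n-m_X-m_Z .$$
The *class* of an error is $(\mathbf x+S_X,\ \mathbf z+S_Z)$. It determines the *syndrome* $(\mathbf x+S_Z^\perp,\ \mathbf z+S_X^\perp)$. We denote the conditional entropy of the class given the syndrome by $\Lambda(Q)$.

Let $F(Q)$ be the minimum fidelity of $Q$ under the best recovery map. A pair $(r_X,r_Z)$ with $R=1-r_X-r_Z>0$ is *achievable* if there are CSS codes with $n\to\infty$, $m_X/n\to r_X$, $m_Z/n\to r_Z$ and $F(Q)\to1$.

A set $J$ of *correctable errors* is obtained by choosing one class for each syndrome. Let $P^*(Q)$ be the largest value of $\Pr(J)$, and let $\eta(\tau)=h(\tau)+\tau\log3$. The following lemma is a form of Tomamichel's blowing-up argument for stabilizer codes [10].

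**Lemma 1.** *We have $P^*(Q)\le F(Q)\le P^*(Q)+2^{-k}$. If $\Lambda(Q)\ge n\eta(\tau)$ for some $\tau\in[0,3/4]$, then $P^*(Q)\le e^{-2n\tau^2}$.*

### B. Linear Codes and Erasures

Let $S\subseteq\mathbb F_2^n$ be a linear code. For a set $T$ of coordinates, $S_T$ is the subcode of words supported in $T$. We write $S_i^-$ for the code shortened at coordinate $i$, $S_i^+$ for the code punctured at $i$, and $\mathbf e_i$ for the $i$-th unit vector.

Let $T$ contain each coordinate independently with probability $t$. Define
$$\Delta_t(S)=\mathbb E\dim S_T,\qquad \varphi_t(S)=\Delta_t(S)/t,$$
$$u_i(t)=\Pr\big(\text{some }\mathbf c\in S_{T\cup\{i\}}\text{ has }c_i=1\big).$$
Thus $\Delta_t(S)$ is the equivocation of $S$ in the erasure channel, and $u_i(t)$ is the probability that bit $i$ cannot be recovered from the other outputs. The next facts are standard. Part 3 is the area theorem [14], and part 4 is [13, Theorem 2.38].

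**Lemma 2.**

1. $\Delta_t(S)=\Delta_t(S_i^-)+t\,u_i(t)$.
2. *If $\mathbf e_i\notin S$, then $\Delta_t(S)=t\Delta_t(S_i^+)+(1-t)\Delta_t(S_i^-)$.*
3. *$\frac{d}{dt}\Delta_t(S)=\sum_iu_i(t)$. Hence $\Delta_t$ is convex in $t$, and $\varphi_t$ is nondecreasing with $\varphi_1=\dim S$.*
4. *$u_i(t^\gamma)\le u_i(t)^\gamma$ for $\gamma\ge1$.*

### C. Linear Codes in Symmetric Channels

Let $N$ be a noise bit and $V$ be side information with finitely many values. The channel $N|V$ maps a bit $c$ to $(c+N,V)$. Put $D=\min_b\Pr(N=b\,|\,V)$ and
$$a=H(N|V)=\mathbb E\,h(D),\qquad s=s(N|V)=\mathbb E\log\big(1+2\sqrt{D(1-D)}\big).$$
Here $s$ is an averaged Rényi entropy of order $1/2$, so $a\le s$. When there is no side information we omit $V$.

Let $(\mathbf N,\mathbf V)$ consist of $n$ independent copies of $(N,V)$. The *equivocation* of $S$ is
$$G_{N|V}(S)=H(\mathbf N\,|\,\mathbf N+S,\mathbf V).$$
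It equals $H(\mathbf c\,|\,\mathbf y)$, where $\mathbf c$ is uniform on $S$ and $\mathbf y$ is the channel output. We also need the entropy deficit of the syndrome,
$$L_N(S)=\dim S-H(\mathbf N+S^\perp).$$

**Lemma 3.** *For every linear code $S$,*
$$G_{N|V}(S)\le\Delta_s(S),\qquad L_N(S)\ge\Delta_{1-H(N)}(S).$$

The first inequality is a form of Samorodnitsky's bound [8], [9]. The idea of using such a pair of bounds to control degeneracy is due to Lyu and He [5].

## III. Bound on Equivocation via Erasures

For $\varepsilon\ge s$, Lemmas 2 and 3 give $G_{N|V}(S)\le s\,\varphi_\varepsilon(S)$. We will replace $s$ by $a$. No smaller constant is possible, because $G_{N|V}=a\,\varphi_\varepsilon$ for every code generated by words of weight one.

Let $\psi(x)$ be the equivocation of a single input bit of entropy $x$:
$$\psi(x)=x+a-\mathbb E\,h\big(h^{-1}(x)*D\big).$$
We have $\psi(0)=0$, and $\psi$ is concave by Mrs. Gerber's lemma. It is also nondecreasing, since the equivocation is a concave function of the input distribution and is unchanged when the input is flipped.

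For $\varepsilon\in(0,1)$, call a channel with $a>0$ *$\varepsilon$-regular* if there are $x_0\in(0,1]$ and $\kappa>0$ such that
$$
\psi(x_0)\le\varepsilon x_0,\qquad \psi(x_0)\le a\varepsilon^\kappa,\qquad s^{\kappa+1}\le a\varepsilon^\kappa. \tag{2}
$$
Since $a\le s$, the last condition implies $s\le\varepsilon$.

**Theorem 4.** *If the channel $N|V$ is $\varepsilon$-regular, then every binary linear code $S$ satisfies*
$$
G_{N|V}(S)\le H(N|V)\,\varphi_\varepsilon(S). \tag{3}
$$

*Proof.* Write $G=G_{N|V}$, and let $S$ be a counterexample of the smallest length. We will show that all bits of $S$ are well protected in the given channel, and then that they are well protected in the erasure channel. For such a code Lemma 3 has enough slack to imply (3).

If $\mathbf e_i\in S$, then $G(S)=a+G(S_i^-)$ and $\varphi_\varepsilon(S)=1+\varphi_\varepsilon(S_i^-)$, so $S_i^-$ is a shorter counterexample. Hence $S$ has no words of weight one.

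Fix $i$, and let $\mathbf y_{\sim i}$ be the output with the $i$-th symbol removed. Put
$$\alpha_i=H(c_i\,|\,\mathbf y),\qquad \beta_i=H(c_i\,|\,\mathbf y_{\sim i}).$$
Given $c_i$, the other coordinates of $\mathbf c$ are uniform on a coset of $S_i^-$, and $y_i$ is independent of them and of $\mathbf y_{\sim i}$. Puncturing at $i$ is injective on $S$. The chain rule therefore gives
$$
G(S)=G(S_i^-)+\alpha_i,\qquad G(S_i^+)=G(S_i^-)+\beta_i. \tag{4}
$$

*Step 1: $\alpha_i\le a\varepsilon^\kappa$.* Suppose that $\alpha_i\le\varepsilon\beta_i$. Then (4), the minimality of $S$, and part 2 of Lemma 2 give
$$G(S)\le\varepsilon G(S_i^+)+(1-\varepsilon)G(S_i^-)\le a\varphi_\varepsilon(S),$$
which is a contradiction. Hence $\alpha_i>\varepsilon\beta_i$.

Let $\pi=\Pr(c_i=1\,|\,\mathbf y_{\sim i})$. As in information combining [16], Jensen's inequality gives
$$\alpha_i=\mathbb E\,\psi(h(\pi))\le\psi(\beta_i).$$
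The ratio $\psi(x)/x$ is nonincreasing, so $\psi(x)\le\varepsilon x$ for all $x\ge x_0$. It follows that $\beta_i<x_0$, and $\alpha_i\le\psi(x_0)\le a\varepsilon^\kappa$.

*Step 2: $u_i(\varepsilon)\le\varepsilon^\kappa$.* We have $G(S)>a\varphi_\varepsilon(S)$ and $G(S_i^-)\le a\varphi_\varepsilon(S_i^-)$. Subtracting, and using (4) and part 1 of Lemma 2, we get $\alpha_i>a\,u_i(\varepsilon)$. Now apply Step 1.

*Step 3.* Let $v_i(t)$ be the function $u_i(t)$ of the code obtained from $S$ by shortening at $1,\dots,i-1$. Then $v_i\le u_i$, and repeated use of part 1 of Lemma 2 gives
$$\varphi_t(S)=\sum_iv_i(t).$$
Write $s=\varepsilon^\gamma$ with $\gamma\ge1$. By part 4 of Lemma 2 and Step 2,
$$v_i(s)\le v_i(\varepsilon)^\gamma\le\varepsilon^{\kappa(\gamma-1)}v_i(\varepsilon)=(s/\varepsilon)^\kappa\,v_i(\varepsilon).$$
We sum over $i$ and use Lemma 3 and (2):
$$G(S)\le s\,\varphi_s(S)\le s\,(s/\varepsilon)^\kappa\varphi_\varepsilon(S)\le a\,\varphi_\varepsilon(S).$$
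This contradicts the choice of $S$. ∎

Call a Pauli channel *admissible* if the following two conditions hold.

- **(A1)** $s(X)\le1-H(Z)$ and $s(Z)\le1-H(X)$.
- **(A2)** The channel $Z|X$ is $\varepsilon$-regular for some $\varepsilon<1-H(X)$, and the channel $X|Z$ is $\varepsilon'$-regular for some $\varepsilon'<1-H(Z)$.

An admissible channel has $R_0>0$, since $H(Z|X)\le\varepsilon<1-H(X)$.

**Lemma 5.** *The depolarizing channel is admissible for $0<p\le1/9$. There is also an absolute constant $p_0>0$ such that every Pauli channel with positive error probabilities of sum at most $p_0$ is admissible.*

## IV. Upper Bound on the Fidelity of CSS Codes

**Theorem 6.** *Let $Q$ be a CSS code of length $n$ used in an admissible channel, and put*
$$w=\frac1n\max\big\{k-R_0n,\ \ kH(Z|X)-R_0m_X,\ \ kH(X|Z)-R_0m_Z\big\}.$$
*Then $\Lambda(Q)\ge wn$. If $w>0$ and $\tau\in(0,3/4)$ is the root of $\eta(\tau)=w$, then*
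$$F(Q)\le2^{-k}+e^{-2n\tau^2}.$$

*Proof.* Write $\Lambda=\Lambda(Q)$ and
$$a=H(Z|X),\qquad b=1-H(X),\qquad g=G_{Z|X}(S_Z)/a ,$$
so that $R_0=b-a$. Theorem 4 and (A2) give
$$
0\le g\le\varphi_\varepsilon(S_Z)\le\varphi_b(S_Z). \tag{5}
$$

We first bound $m_X$. The vector $\mathbf x$ and the coset $\mathbf z+S_X^\perp$ determine the syndrome, and this coset takes $2^{m_X}$ values. Hence
$$
a(n-g)=H(\mathbf z+S_Z\,|\,\mathbf x)\le m_X+\Lambda. \tag{6}
$$

Next we bound $k$. By the chain rule,
$$nH(X,Z)=H(\text{syndrome})+\Lambda+H(\mathbf x,\mathbf z\,|\,\text{class}).$$
The first and the last terms satisfy
$$H(\text{syndrome})\le m_Z-L_X(S_Z)+m_X-L_Z(S_X),$$
$$H(\mathbf x,\mathbf z\,|\,\text{class})\le H(\mathbf x\,|\,\mathbf x+S_X)+H(\mathbf z\,|\,\mathbf z+S_Z,\mathbf x)=G_X(S_X)+ag .$$
From Lemma 3 and (A1),
$$G_X(S_X)\le\Delta_{s(X)}(S_X)\le\Delta_{1-H(Z)}(S_X)\le L_Z(S_X).$$
Lemma 3 also gives $L_X(S_Z)\ge b\,\varphi_b(S_Z)$. Combining these estimates, we obtain $k\le R_0n+ag-b\varphi_b(S_Z)+\Lambda$, that is,
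$$
k\le R_0(n-g)-b\big(\varphi_b(S_Z)-g\big)+\Lambda. \tag{7}
$$

By (5) and (7), $k\le R_0(n-g)+\Lambda$. In particular $k-R_0n\le\Lambda$. Multiplying the former inequality by $a$ and using (6), we get
$$ak\le R_0m_X+(R_0+a)\Lambda\le R_0m_X+\Lambda .$$
The third term in $w$ is treated by exchanging $X$ and $Z$. Thus $\Lambda\ge wn$, and the fidelity bound follows from Lemma 1. ∎

**Remark.** With Lemma 3 in place of Theorem 4, the same calculation gives only
$$R\le R_0-(b/s-1)(a-r_X),\qquad s=s(Z|X).$$
At $r_X=0$ the right side equals $b(1-a/s)$. In the depolarizing channel this tends to $1$ as $p\to0$, whereas the correct value is $0$.

## V. Capacity Region of CSS Codes

For achievability we need the Slepian–Wolf theorem [4] for CSS codes. It is known; see [3] and [5, proof of Theorem III.2] for its corner points.

**Lemma 7.** *If $r_X>H(Z|X)$, $r_Z>H(X|Z)$ and $H(X,Z)<r_X+r_Z<1$, then $(r_X,r_Z)$ is achievable.*

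**Theorem 8.** *In an admissible channel, and in particular in the depolarizing channel with $0<p\le1/9$, a pair $(r_X,r_Z)$ with $R>0$ is achievable if and only if (1) holds. If (1) fails, then the fidelity of every sequence of CSS codes with these limiting parameters decreases exponentially in $n$.*

*Proof.* If (1) fails, then $w$ in Theorem 6 has a positive limit, and $k/n\to R>0$. This proves the converse.

Suppose that (1) holds, and put $\mu=R/R_0\le1$. The point $(r_X/\mu,\ r_Z/\mu)$ is coordinatewise at least $(H(Z|X),H(X|Z))$. Its coordinate sum is $1/\mu-R_0\ge H(X,Z)$, while $H(Z|X)+H(X|Z)\le H(X,Z)$. So the segment joining these two points contains a point $(\rho_X,\rho_Z)$ with $\rho_X+\rho_Z=H(X,Z)$.

By Lemma 7, the pair $(\rho_X+\nu,\rho_Z+\nu)$ is achievable for all small $\nu>0$. Letting $\nu\to0$ slowly with the length shows that $(\rho_X,\rho_Z)$ is achievable.

Take such a code of length $\mu n+o(n)$. Append $(r_X-\mu\rho_X)n+o(n)$ qubits in the state $|+\rangle$ and $(r_Z-\mu\rho_Z)n+o(n)$ qubits in the state $|0\rangle$. Each appended qubit contributes one check and can be reset by the decoder. The new CSS code has length $n+o(n)$, the required parameters, and fidelity tending to one. ∎

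We now fix the imbalance, as is done in [1]. By symmetry it suffices to consider $r_X\le r_Z$.

**Corollary 9.** *In the depolarizing channel with $0<p\le1/9$, let $q=2p/3$ and*
$$R_0=1-h(p)-p\log3,\qquad a=h(p)+p\log3-h(q).$$
*The capacity of CSS codes with $r_X/r_Z=\sigma\in(0,1]$ equals*
$$R_0\,\min\left\{1,\ \frac{\sigma}{a+\sigma(1-h(q))}\right\}.$$
*It equals the hashing rate if and only if $\sigma\ge a/h(q)$.*

*Proof.* Substitute $r_X=\sigma(1-R)/(1+\sigma)$ in (1), and use $H(Z|X)=H(X|Z)=a$ and $R_0+a=1-h(q)$. ∎

**Example 10.** The unbalanced family plotted in [1] has $\sigma=1/2$. For a random code of this family, $S_Z$ is a uniformly random linear code. If $r_X<a$, its rate is less than $2a$, which is below the capacity $1-a$ of the channel $Z|X$ because $a<0.3$ for $p\le 1/9$. So $g=o(n)$ for almost all codes, and by (6) and Lemma 1 their fidelity tends to zero.

Hence bounds for typical codes of the ensemble cannot exceed the rate $1-3a$. Corollary 9 gives the following values.

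| $p$ | $R_0$ | Smallest $\sigma$ with no loss | Limit $1-3a$ for random codes, $\sigma=1/2$ | Capacity, $\sigma=1/2$ |
|---|---|---|---|---|
| 0.01 | 0.9034 | 0.673 | 0.8834 | 0.8857 |
| 0.05 | 0.6344 | 0.734 | 0.5356 | 0.5773 |
| 0.10 | 0.3725 | 0.776 | 0.1776 | 0.3117 |

Thus part of the loss seen in [1] is caused by the ensemble, and the remaining part cannot be avoided by any CSS code.

## VI. Structure of Optimal Unbalanced Codes

The idle qubits in the proof of Theorem 8 may look like a wasteful use of degeneracy. The next theorem shows that they are forced.

**Theorem 11.** *In an admissible channel, consider CSS codes whose parameters tend to a pair $(r_X,r_Z)$ with*
$$0<r_X<H(Z|X),\qquad R=R_0\,r_X/H(Z|X),$$
*and suppose that $F(Q)\ge2^{-o(n)}$. Put $f=1-r_X/H(Z|X)$. Then there are sets $U$ of qubits such that*
$$|U|=fn+o(n),\qquad \dim(S_Z)_U=|U|-o(n).$$
*In particular, on $U$ all code states are supported in one subspace of dimension $2^{o(n)}$.*

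*Proof.* We use the notation of the proof of Theorem 6 and write $S=S_Z$. By Lemma 1, $\Lambda=o(n)$. Since $k=R_0m_X/a+o(n)$, inequalities (5)–(7) imply that $g=fn+o(n)$ and $\varphi_b(S)-g=o(n)$. Hence
$$\varphi_t(S)=fn+o(n)\qquad\text{for all }t\in[\varepsilon,b].$$

Fix $t$ with $\varepsilon<t<b$. By part 3 of Lemma 2,
$$\varphi_\varepsilon(S)\le\sum_iu_i(\varepsilon)\le\sum_iu_i(t)\le\frac{\Delta_b(S)-\Delta_t(S)}{b-t}.$$
Both ends equal $fn+o(n)$, so both sums do.

Write $\varepsilon=t^\gamma$ with $\gamma>1$, and $u_i=u_i(t)$. Part 4 of Lemma 2 gives $\sum_i(u_i-u_i^\gamma)=o(n)$. By concavity,
$$u-u^\gamma\ge(1-2^{1-\gamma})\min\{u,1-u\}\qquad\text{for }u\in[0,1].$$
Therefore the set $U=\{i:u_i>1/2\}$ satisfies $|U|=fn+o(n)$ and $\sum_{i\notin U}u_i=o(n)$.

Let $T$ be a random set of density $t$. The difference $\dim S_T-\dim S_{T\cap U}$ is at most the number of coordinates outside $U$ in the support of $S_T$. The expectation of this number is $t\sum_{i\notin U}u_i=o(n)$. Hence
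$$\dim S_U\ge\varphi_t(S_U)\ge\varphi_t(S)-o(n)=|U|-o(n).$$
The common eigenspace on $U$ of these stabilizers has dimension $2^{|U|-\dim S_U}=2^{o(n)}$. ∎

## VII. Appendix

*Proof of Lemma 1.* The inequality $F\ge P^*$ is Hamada's bound [2]. The largest entanglement fidelity $F_e$ of a stabilizer code in a Pauli channel, over all recovery maps, equals $P^*$ [5, Proposition III.1], [10]. We may assume that the recovery map has its output in the code space. The minimum fidelity is at most the average over pure code states, which is $(2^kF_e+1)/(2^k+1)$ [15]. This proves $F\le P^*+2^{-k}$.

Let $J$ attain $P^*$. Marton's inequality [12] states that a product measure $P$ on $n$ coordinates and any measure $P'$ have a coupling with mean Hamming distance at most $\sqrt{nD(P'\|P)/2}$, where the divergence is in nats. Apply it to the error $E$ and to an error $E'$ conditioned to lie in $J$. Their mean distance is $n\tau'$, where
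$$\tau'\le\sqrt{\ln(1/P^*)/(2n)}.$$

The syndrome of $E$ and the difference $E-E'$ determine the syndrome of $E'$. As $E'\in J$, they determine the class of $E'$, and hence the class of $E$. By the concavity of $\eta$,
$$\Lambda\le H(E-E')\le n\eta(\tau').$$
Since $\eta$ is strictly increasing on $[0,3/4]$, the assumption gives $\tau'\ge\tau$, and the claim follows. ∎

*Proof of Lemma 2.* Adding $i$ to $T\setminus\{i\}$ increases $\dim S_T$ by one on the event that defines $u_i$, and leaves it unchanged otherwise. This proves part 1. It also proves part 3, if we give each coordinate its own probability and differentiate. Part 2 follows by conditioning on whether $i\in T$.

Part 4 holds for every increasing event, by induction on the number of coordinates. Let $y\ge x$ be the probabilities of the event at density $t$, conditioned on the last coordinate being present and absent. The induction step is
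$$t^\gamma y^\gamma+(1-t^\gamma)x^\gamma\le\big(ty+(1-t)x\big)^\gamma .$$
It holds because the increment of $z^\gamma$ over an interval of length $(1-t)x$ starting at $ty$ is at least its increment over such an interval starting at $tx$. ∎

*Proof of Lemma 3.* Condition on $\mathbf V$, and put $\theta_i=2\sqrt{D_i(1-D_i)}$. Bounding Shannon entropy by Rényi entropy of order $1/2$ and using Jensen's inequality, we get
$$H(\mathbf c|\mathbf y)\le\log\sum_{\mathbf y}\Big(\sum_{\mathbf c}\sqrt{\Pr(\mathbf c,\mathbf y)}\Big)^2=\log A,\qquad A=\sum_{\mathbf c\in S}\prod_{i:\,c_i=1}\theta_i .$$

Write $A=A_0+\theta_iA_1$, where $A_0$ and $A_1$ do not depend on $\theta_i$. If all the other $\theta_j$ are $0$ or $1$, then $A_0$ counts a subspace and $A_1$ counts a coset of it or is zero. By multilinearity, $0\le A_1\le A_0$ in general.

The function $z\mapsto\log(1-\theta+\theta2^z)$ is convex and vanishes at $0$. Hence $\log(1+\theta r)\le\log(1+\theta)\log(1+r)$ for $r\in[0,1]$. With $s_i=\log(1+\theta_i)$ this gives
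$$\log A\le s_i\log A|_{\theta_i=1}+(1-s_i)\log A|_{\theta_i=0}.$$
Iterating, we obtain $\log A\le\mathbb E\dim S_T$, where $i\in T$ independently with probability $s_i$. Averaging over $\mathbf V$ proves the first inequality.

For the second, put $t=1-H(N)$, and let $\boldsymbol\xi$ be any random binary vector independent of the noise. The chord bound for the convex function in Mrs. Gerber's lemma gives
$$H(\xi_i+N_i\,|\,\boldsymbol\xi_{\sim i})\le t\,H(\xi_i\,|\,\boldsymbol\xi_{\sim i})+1-t .$$
So the entropy after adding $N_i$ is at most the average of two entropies: that of $\boldsymbol\xi$, with weight $t$, and that of $\boldsymbol\xi$ with $\xi_i$ replaced by an independent uniform bit, with weight $1-t$. Applying this to each coordinate in turn, we get
$$n-H(\boldsymbol\xi+\mathbf N)\ge\mathbb E\big[\,|T|-H(\boldsymbol\xi_T)\big],$$
where $T$ has density $t$. For $\boldsymbol\xi$ uniform on $S^\perp$, the left side is $L_N(S)$ and the right side is $\Delta_t(S)$. ∎

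*Proof of Lemma 5.* Consider the depolarizing channel with $p\le1/9$. Both $X$ and $Z$ equal $1$ with probability $2p/3\le2/27$. By monotonicity,
$$s(X)=s(Z)<0.608,\qquad H(X)=H(Z)<0.381 .$$
This proves (A1). For (A2) it is enough, by symmetry, to show that $Z|X$ is $0.6$-regular. We take $\kappa=4$.

Put $d=p/(3-2p)\le1/25$, $v=1/(1+2d)$ and $\theta=2\sqrt{d(1-d)}<0.4$. Then $D=d$ with probability $v$, and $D=1/2$ otherwise. Therefore
$$a=v\big(2d+h(d)\big),\qquad s=v\big(2d+\log(1+\theta)\big).$$

Let $\delta=d/8$, $x_0=h(\delta)$ and $\ell=\ln(1/d)>3.21$. We have
$$x_0\ln2\le\delta\ln(e/\delta)\le\delta(\ell+3.08).$$
Further, $x_0-\psi(x_0)=v\,(h(\delta*d)-h(d))$, and $\delta*d=d+\delta(1-2d)\le9d/8$. The concavity of $h$ gives
$$\big(x_0-\psi(x_0)\big)\ln2\ge v(1-2d)\,\delta\,\ln\frac{1-9d/8}{9d/8}\ge0.85\,\delta(\ell-0.17).$$
For $\ell>3.21$ we have $0.85(\ell-0.17)>0.4(\ell+3.08)$. Hence $\psi(x_0)\le0.6x_0$, which is the first condition in (2).

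Since $-(1-d)\ln(1-d)\ge d(1-d)$, we have $a\ln2\ge0.925\,d(\ell+2.34)$. So
$$\frac{\psi(x_0)}a\le\frac{0.6\,(\ell+3.08)}{8\cdot0.925\,(\ell+2.34)}<0.1<0.6^4 ,$$
which is the second condition.

For the third, we show that $s^5/a$ increases with $d$. Write $\mathcal E[y]=\partial\ln y/\partial\ln d$. Then
$$\mathcal E[\log(1+\theta)]\ge\frac1{1+\theta}\cdot\frac{1-2d}{2(1-d)}>\frac13 ,$$
so $\mathcal E[2d+\log(1+\theta)]>1/3$. Also $\mathcal E[2d+h(d)]\le1$ by concavity, and $\mathcal E[v^4]>-0.3$. Hence
$$\mathcal E[s^5/a]>5/3-1-0.3>0 .$$
At $d=1/25$ we have $s<0.516$ and $a>0.298$, so $s^5<0.0366<0.0386<a\cdot0.6^4$. This proves the first statement.

For the second statement, we show that every channel $N|V$ with sufficiently small $a>0$ is $\frac12$-regular. Take $\kappa=2$, $x_0=a$ and $\delta=h^{-1}(a)$. By Mrs. Gerber's lemma and Jensen's inequality,
$$\psi(a)\le2h(\delta)-h(\delta*\delta)=O(\delta)=o(a)\qquad(a\to0).$$
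Since $4D(1-D)\le h(D)$, we also have $s\le\sqrt a/\ln2$. So all the conditions in (2) hold once $a$ is below an absolute constant. If the total error probability is at most $p_0$, then all the entropies in (A1) and (A2) are at most $h(p_0)$, and both conditions hold for small $p_0$. ∎

*Proof of Lemma 7.* Let $m_X=\lfloor r_Xn\rfloor$ and $m_Z=\lfloor r_Zn\rfloor$. Let $W_1$ and $W_2$ be the spaces of vectors that vanish on two disjoint sets of $m_Z$ and $m_X$ coordinates, respectively. For a uniformly random invertible matrix $M$, put
$$S_Z^\perp=MW_1,\qquad S_X^\perp=(M^{-1})^{\mathsf T}W_2 .$$
This defines a CSS code.

A fixed nonzero vector lies in $S_Z^\perp$ with probability at most $2^{-m_Z}$, and in $S_X^\perp$ with probability at most $2^{-m_X}$. If $\mathbf x$ and $\mathbf z$ are both nonzero, then $(M^{-1}\mathbf x,M^{\mathsf T}\mathbf z)$ is uniform on the pairs of nonzero vectors with inner product $\mathbf x\cdot\mathbf z$. For $n\ge3$ there are at least $4^{n-1}$ such pairs. So $(\mathbf x,\mathbf z)$ has zero syndrome with probability at most $4\cdot2^{-m_X-m_Z}$.

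Fix $\nu>0$. Call an error typical if $-\log\Pr(\mathbf x|\mathbf z)$, $-\log\Pr(\mathbf z|\mathbf x)$ and $-\log\Pr(\mathbf x,\mathbf z)$ exceed their means by at most $\nu n$. The error is typical with probability tending to one. By the union bound, the probability that a given typical error shares its syndrome with another typical error is at most
$$2^{n(H(X|Z)+\nu)-m_Z}+2^{n(H(Z|X)+\nu)-m_X}+4\cdot2^{n(H(X,Z)+\nu)-m_X-m_Z}.$$
For small $\nu$ this tends to zero. Hence some sequence of these codes has $P^*\to1$, and Lemma 1 completes the proof. ∎
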